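# Triples, but not pairs, can drive phase coexistence in the prisoner's dilemma on periodic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neighbours who revise their actions jointly, and only to their mutual benefit, can sustain cooperation in the prisoner's dilemma. We ask whether such collaboration can also produce a phase transition in the thermodynamic sense, and prove that the answer depends on coalition size. If coalitions are pairs and the propensity to collaborate is $p<1$, then every periodic network, the ring included, has a unique stationary state, and this state is infinitely differentiable in $p$. If any fixed fraction $0<q<1$ of coalitions are triples, there is a two-dimensional periodic network with a first-order transition and hysteresis. Over an interval of $p$, it supports both a stationary state in which nearly everyone defects and one in which nearly everyone cooperates. For every fixed coalition size $m\ge3$, stationary states also coexist on a suitable two-dimensional network. Our networks are purpose-built, their degrees and benefit-to-cost ratios are large, and coexistence occurs near $p=1$. Payoffs are additive throughout, so the collective behaviour comes from joint decision-making alone.

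## I. Introduction

Explanations of cooperation among non-kin usually rely on reciprocity or on selection in a structured population [1]. Collaboration offers another route. A few neighbours form a temporary coalition and change their actions together, provided that none of them loses [2–4]. Angus and Newton [5] found numerically that this supports cooperation on sparse networks.

Das Bairagya, Newton and Chakraborty [6] recently described the effect in the language of non-equilibrium phase transitions. They studied pairs on a ring by simulation and pair approximation, and gave sufficient conditions for a cooperative move to exist on other networks. They found a jump in cooperation at a critical benefit, an onset at zero propensity to collaborate, and a further discontinuity at propensity one.

All three features are already present in a small population, because they occur where the set of possible moves changes. The question of a collective transition therefore remains open. With the possible moves held fixed, can a large population have more than one phase? There is reason to doubt it, since the gain from a joint move does not depend on what anyone outside the coalition is doing. The tipping points of coordination games [4] and the bistability of higher-order games [7,8] both involve payoffs that lack this property.

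We show that on periodic networks pairs never produce such a transition, whereas larger coalitions can. An arbitrarily small admixture of triples is enough for an almost all-or-nothing transition on a suitable network.

The result for pairs uses path coupling [9] and a non-expansiveness property of the kind known for stochastic matching [10]. It is a dynamical counterpart of the absence of transitions in monomer–dimer systems [11]. For larger coalitions we build communities that act as switches, drawing on the chemical ideas of autocatalysis with antagonism [12] and of titration [13]. We join them by a block argument [14,15] and apply Toom's stability theorem [16–18]. Coexistence over an interval of parameters is characteristic of Toom's mechanism [19]. Our contribution is to show that better responses in the ordinary prisoner's dilemma can generate it.

## II. Collaboration network model

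Individuals occupy the nodes of a connected, undirected, unweighted network of bounded degree. Individual $i$ has degree $l_i\ge1$ and either cooperates (C, $\sigma_i=1$) or defects (D, $\sigma_i=0$). Her payoff is
$$
\pi_i=b\sum_{j\sim i}\sigma_j-c\,l_i\sigma_i,\qquad b>c>0. \tag{1}
$$
Each individual is activated at rate one and updates in one of two ways.

1. With probability $1-p$ she plays her best response, which is to defect.
2. With probability $p$ she forms a coalition with $m-1$ uniformly chosen distinct neighbours, or with all her neighbours if she has fewer. The coalition chooses uniformly among its *better responses*: joint changes that harm no member and benefit at least one. If there is none, nothing happens.

We call this the *size-$m$ rule*. For $m=2$ on a ring it is the model of Ref. [6] in continuous time. Under the *$q$-mixed rule*, the initiator takes $m=3$ with probability $q$ and $m=2$ otherwise.

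A *two-dimensional network* consists of identical finite *cells* indexed by $z\in\mathbb Z^2$. Its edges are translation invariant and lie within cells or between nearest-neighbour cells. The order parameter $\bar x$ is the stationary expected fraction of cooperators in a cell, or in the whole network if it is finite. For the construction of infinite systems see Ref. [20].

**Lemma 1.** *Consider a better response of a coalition $S$.*

*(a) If member $i$ switches to C, then at least $l_ic/b$ of her neighbours in $S$ also switch to C.*

*(b) If nobody switches to C, then every member $i$ switches to D and has at most $l_ic/b$ neighbours in $S$.*

*Proof.* The payoff of $i$ changes by $b\sum_{j\in S,\,j\sim i}\Delta\sigma_j-c\,l_i\Delta\sigma_i$, which gives (a). In (b), some member switches to D, and any neighbour of hers in $S$ who did not switch would lose. Since $S$ is connected, all switch. The same formula then gives the bound. ∎

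For small $p$ the stationary state is always unique. Indeed, run two copies with the same clocks and invitations, and with the same choices whenever they agree on the coalition. If coalitions have size at most $m$, Gronwall's inequality bounds the probability of disagreement at any node by $\exp\{[pm(l_{\max}+1)-(1-p)]t\}$.

## III. Analysis and results

### A. Pairs

Let $|i|$ be the distance of $i$ from a fixed node. A network has *subexponential growth* if $\sum_ie^{-a|i|}<\infty$ for all $a>0$. This includes the infinite ring and periodic networks in every dimension.

**Theorem 1.** *Consider the size-2 rule with any $b>c>0$ and $0\le p<1$.*

*(a) On any network of $N$ individuals the stationary state is unique. The total variation distance from it at time $t$ is at most $Ne^{-(1-p)t}$, and the fraction $x$ of cooperators satisfies*
$$
\Big|\frac{d\bar x}{dp}\Big|\le\frac3{1-p},\qquad N\operatorname{Var}(x)\le\frac2{1-p}.
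$$

*(b) On any infinite network of subexponential growth the stationary state is unique. The mean of every local observable converges exponentially fast, and its limit is infinitely differentiable in $p\in[0,1)$.*

*Proof.* The edge $ij$ is activated at rate $p(1/l_i+1/l_j)$. By Eq. (1), it always applies the same map, which is one of DD→CC, CC→DD and the identity. None of these maps increases the number of nodes at which two configurations differ. For example, the first sends DD and DC to CC and DC.

Run two copies that differ at one node with the same clocks. The discrepancy never branches. It moves at rate at most $l_{\max}+1$, and best responses remove it at rate $1-p$.

Let $P_t$ be the semigroup and $\mathcal L_p=\mathcal L_0+p\mathcal B$ the generator. Here
$$
\mathcal B=\sum_{ij}(1/l_i+1/l_j)\nabla_{ij}-\sum_i\nabla_i,
$$
and $\nabla_Sf$ is the change in $f$ caused by updating $S$. Once exponential convergence to a stationary state $\mu_p$ is known, we can set $R_pf=\int_0^\infty(P_tf-\mu_pf)\,dt$. Since $\mathcal L_pR_pf=\mu_pf-f$,
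$$
\mu_{p'}f-\mu_pf=(p'-p)\,\mu_{p'}(\mathcal BR_pf). \tag{2}
$$

(a) Join any two configurations by at most $N$ single changes. The coupling gives the mixing bound and uniqueness. It also shows that changing one action alters $P_tx$ by at most $e^{-(1-p)t}/N$. The edge coefficients in $\mathcal B$ sum to $N$, so $|\mathcal BR_px|\le3/(1-p)$, and Eq. (2) bounds the derivative. Finally,
$$
\operatorname{Var}(x)=\int_0^\infty\mu_p\Big[\sum_S\text{rate}(S)\,(\nabla_SP_tx)^2\Big]dt\le\int_0^\infty\frac4Ne^{-2(1-p)t}\,dt .
$$

(b) Let $\partial_if$ be the largest change in $f$ caused by changing action $i$. Let $\mathcal E$ be the class of continuous $f$ with $\partial_if\le Ce^{-a|i|}$ for some $a,C>0$. Decrease $a$ until $(l_{\max}+1)(e^a-1)\le(1-p)/2$. Following the discrepancy gives
$$
\partial_iP_tf\le Ce^{-a|i|}e^{-(1-p)t/2}.
$$
Summing over $i$ proves exponential convergence and uniqueness. Integrating over $t$ shows that $R_p$ preserves $\mathcal E$.

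For $j\in S$ we also have
$$
\partial_i\nabla_Sf\le C'\min(e^{-a|i|},e^{-a|j|})\le C'e^{-a|i|/2}e^{-a|j|/2}.
$$
Hence $\mathcal B$ preserves $\mathcal E$. All bounds are locally uniform in $p<1$.

Iterating Eq. (2) now approximates $\mu_{p'}f$ by a polynomial in $p'$ of degree $n-1$, with locally uniform error $O(|p'-p|^n)$. Thus $p\mapsto\mu_pf$ is continuous, and its $n$th differences of step $h$ are $O(h^n)$ for every $n$. It is therefore infinitely differentiable. ∎

The pair dynamics depends on $b$ only through the signs of $b-l_ic$. Theorem 1 thus shows that the ring has no singularity of finite order beyond those found in Ref. [6].

### B. Pairs with occasional triples

**Theorem 2.** *Let $0<q<1$ and $0<\delta<1/2$. There are a two-dimensional network, an integer $k$ and numbers $0<p_1<p_2<p_3<p_4<1$ such that the $q$-mixed rule behaves as follows whenever $k/2<b/c<k$.*

1. *For $p\le p_1$, every stationary state has $\bar x<\delta$ in every cell.*
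2. *For each $p\in[p_2,p_3]$, there are two translation-invariant stationary states, one with $\bar x<\delta$ and one with $\bar x>1-\delta$.*
3. *For $p_4\le p<1$, every stationary state has $\bar x>1-\delta$ in every cell.*

The proof is in Appendix B. The mechanism is as follows. Among individuals of degree $k$, two adjacent cooperators gain by defecting together, while a triangle of defectors gains by cooperating together. Suppose that a cooperating "broker" first defects together with one neighbour, and then returns to cooperation with two others. She ends where she began, and one cooperator has been replaced by two. Cooperation has become contagious, although nobody imitates anybody.

A large class of low-degree individuals absorbs this flow of cooperation up to a capacity proportional to $(1-p)/p$. Only the overflow activates the brokers appreciably. Each cell is therefore a switch whose threshold depends on $p$. We connect the cells so that each follows the majority of itself and its northern and eastern neighbours.

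## IV. Beyond mixed coalitions

The preceding mechanism needs pairs that defect together. Coexistence is possible without them.

**Theorem 3.** *For every $m\ge3$ there is a two-dimensional network on which the size-$m$ rule has at least two translation-invariant stationary states, for all $(p,b/c)$ in a nonempty open subset of $(0,1)\times(1,\infty)$. Each cell contains two groups of equal size. The first cooperates more on average in one state, and the second in the other.*

The proof is in Appendix C. Here the only coalitional move turns a clique of $m$ defectors into cooperators. Intermediaries arrange that converting defectors of one group leads to the conversion of still more defectors of the other. The population thereby selects which group free-rides more.

**Corollary.** *For each rule in Theorems 2 and 3, there are finite networks with $N\to\infty$ and mixing time $e^{\Omega(N)}$. The parameters $b/c$ and $p$ may depend on $N$, with $1/(1-p)$ at most polynomial in $N$.*

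Indeed, each proof produces two disjoint sets of cell states to which Proposition 1(c) below applies, and $N=O(k)$. By Theorem 1, pairs mix in time $O(\ln N/(1-p))$ on the same networks.

## V. Discussion

Coalition size changes the nature of collaboration dynamics. A pair can pass a disturbance on but cannot copy it, so the population forgets its past. Three individuals can copy a disturbance, and this can give the population a permanent memory. Two societies with identical payoffs, network and propensity to collaborate may then stay at opposite extremes of cooperation.

Theorems 2 and 3 are existence results. Their cells are large and anisotropically connected, and their coexistence intervals lie close to $p=1$. We do not know whether coexistence occurs on a standard lattice such as the triangular one. Theorem 3 makes no claim about a gap in the overall cooperation level. Theorem 1 covers all finite networks, but not infinite networks of exponential growth.

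## Appendix A: From cells to phases

Both constructions give a sequence of two-dimensional networks with $O(k)$ individuals per cell, where $k\to\infty$ after all other constants are fixed. Group sizes are rounded to integers.

Each cell contains a clique of $2k+1$ *bystanders*. We raise the degree of any chosen individual to exactly $k$ by joining her to bystanders in her cell. In both constructions, Lemma 1(a) prevents bystanders from switching to C. They therefore defect in every stationary state, and we consider only configurations in which they do.

### 1. Lifting the mean-field dynamics

A cell is described by a vector $Y_z$ of densities in a compact convex set $\mathcal K$. Every point of $\mathcal K$ is attainable up to $o(1)$. In a suitable time unit, the following will hold.

* An update changes each $Y_z$ by $O(1/k)$, and only in the initiator's cell and adjacent cells. Updates that change a given $Y_z$ have total rate $O(k)$.
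* Uniformly over configurations, the drift of $Y_z$ is $F_\theta(Y_z,Y_{z\pm e_1},Y_{z\pm e_2})+o(1)$. Here $F$ is a polynomial in the densities and in a parameter $\theta$, which ranges over a compact set $\Theta$.

An *entire solution* is a $\mathcal K$-valued solution of the lattice equations $\dot y_z=F_\theta$ for all $t\in\mathbb R$, with some $\theta\in\Theta$. Let $H'\subset\mathcal K$ be compact and let $H$ be a neighbourhood of it in $\mathcal K$. We call $(H',H)$ a *majority pair* if the following hold for some $T$.

**(M1)** For each $\theta\in\Theta$, some entire solution is the same in all cells and stays in $H'$.

**(M2)** In any entire solution, if two of the cells $z,z+e_1,z+e_2$ lie in $H$ throughout $[t-T,t]$, then $y_z(t)\in H'$.

**Proposition 1.** *The following hold as $k\to\infty$, uniformly in $\theta\in\Theta$.*

*(a) In every stationary state, each $Y_z$ is within $o(1)$ of a value of an entire solution, with probability $1-o(1)$.*

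*(b) For any majority pair, some translation-invariant stationary state has $\mathrm P(Y_z\in H)=1-o(1)$.*

*(c) For any majority pair, on a $5\times5$ torus of cells and from a suitable start, all cells stay in $H$ for time $e^{\Omega(k)}$ with probability $1-o(1)$.*

We use Toom's theorem in its original form, which allows memory and dependent noise (Theorem 5 of Ref. [16]; see also [17,18]).

> Consider a monotone, translation-invariant rule that declares $(z,j)\in\mathbb Z^2\times\mathbb Z$ good or bad according to finitely many earlier sites. Suppose that it preserves the all-good state and erases any finite initial set of bad sites in finite time. Start from all-good, and force the sites of a random set to be bad. If every finite set $Q$ lies in this random set with probability at most $\epsilon^{|Q|}$, then the probability that a site is bad tends to zero with $\epsilon$, uniformly over sites and noise laws.

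*Proof of Proposition 1.* Fix $\tau,\eta>0$. Let $\mathcal M_z$ be $Y_z$ minus its integrated drift. For $j\ge0$, call $(z,j)$ a *fault* if some $\mathcal M_{z'}$ with $|z'-z|\le1/\eta$ oscillates by more than $\eta$ during $[j\tau-1/\eta,\,j\tau+1/\eta]\cap[0,\infty)$. We claim that, for some $a>0$, all large $k$ and all finite $Q$,
$$
\mathrm P(\text{all sites of }Q\text{ are faults})\le e^{-ak|Q|}. \tag{A1}
$$

Choose $Q'\subset Q$ containing a fixed fraction of $Q$, such that any two of its sites have disjoint time windows or are more than $2/\eta+4$ apart in space. For each site of $Q'$ choose a cell $z'$, a coordinate and a sign. There are $C^{|Q'|}$ choices. Start each signed martingale increment at the beginning of its window, and stop it when it exceeds $\eta/2$ or the window ends.

The sum of these martingales has jumps $O(1/k)$ and predictable quadratic variation $O(|Q'|/k)$. If all sites are faults, the sum exceeds $\eta|Q'|/2$ for some choice. Bernstein's inequality for martingales gives Eq. (A1).

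For (b), start near the time-zero value of the solution in (M1), with the same configuration in every cell. Define $Y$ at negative times by that solution. For (a), use the stationary process and take $j\tau\ge1/\eta$.

Fix $\varepsilon,T'>0$. If $\eta$ is small and $k$ is large, then at every non-fault $(z,j)$ the cells $z,z+e_1,z+e_2$ stay within $\varepsilon$ of a single entire solution during $[j\tau-T',(j+1)\tau]$. Otherwise, take counterexamples with $\eta\to0$ and $k\to\infty$, and translate them to the origin. They satisfy the integral form of $\dot y=F_\theta$ with vanishing error on every bounded space-time region. By the Arzelà–Ascoli theorem a subsequence converges to an entire solution, which is a contradiction. Together with Eq. (A1), this proves (a).

Now choose $\varepsilon$ so that the $3\varepsilon$-neighbourhood of $H'$ lies in $H$. Choose $\tau$ so that solutions move by less than $\varepsilon$ in time $\tau$, and let $T'=n\tau\ge T$. Call $(z,j)$ *good* if $Y_z$ is within $2\varepsilon$ of $H'$ throughout $[j\tau,(j+1)\tau]$. All sites with $j<0$ are good. By (M2), a non-fault $(z,j)$ is good whenever two of the three cells were good at all of the steps $j-n,\dots,j-1$.

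This rule is monotone. To see that it erases finite sets, suppose that the bad sites of $n$ consecutive steps lie in the triangle $z_1\ge a_1$, $z_2\ge a_2$, $z_1+z_2\le a_3$. Without faults, those of the next $n$ steps lie in the triangle with $a_3-1$ in place of $a_3$.

Toom's theorem and Eq. (A1) now give $\mathrm P(Y_z(t)\in H)=1-o(1)$ uniformly in $z$ and $t$. Any limit point of the time-averaged laws is the stationary state required in (b). On the torus there are no faults before time $e^{ak/2}$ with probability $1-o(1)$. All sites are good until then, which proves (c). ∎

### 2. Comparison principle

A system $\dot y=F(y)$ on an invariant compact box is *monotone* if $\partial F_i/\partial y_j\ge0$ for $i\ne j$. Such a system preserves componentwise order, also for differential inequalities. A solution that starts where $F\ge0$ increases to an equilibrium (Ref. [21], Chapter 3).

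In our examples, all components of $F$ except the first vanish simultaneously exactly on a curve $\Gamma(v)$. The curve is parametrized by its first coordinate and is strictly increasing in every coordinate. Let $G(v)=F_1(\Gamma(v))$. The equilibria are the zeros of $G$, so we obtain the following.

**Lemma 2.** *If $G>0$ on $[v_1,v_2]$, then the solution from $\Gamma(v_1)$ eventually exceeds $\Gamma(v_2)$ strictly in every coordinate, and the solution from $\Gamma(v_2)$ never falls below it. If $G>0$ on $[0,v_2]$, then the solution from the bottom corner of the box also eventually exceeds $\Gamma(v_2)$ strictly. The symmetric statements hold for $G<0$.*

## Appendix B: Proof of Theorem 2

### 1. The network

Set
$$
d=\min\Big(\frac{\delta}{20},\frac1{100}\Big),\quad \nu=d^2,\quad \kappa=\frac8d,\quad V=\frac8{d^2},\quad M=\frac5d,\quad \gamma=2(1-q),\quad\alpha=6q .
$$
Let $\zeta_*\in(0,1)$ be the zero of $f(\zeta)=\frac{3q}4(1-\zeta)^3-(1-q)\zeta^2$. Note that $f'<0$ on $[0,1]$. Let $s>0$ be small, depending on $q$ and $d$.

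Besides its bystanders, a cell contains:

* two *pools* $B_1,B_2$, each of size $k$;
* four groups of *brokers* $A_1,A_2,O_1,O_2$, each of size $s^5k$;
* a clique $Z$ of size $k/2$;
* the *public* $W$, of size $Mk$.

The public makes up at least a fraction $1-d$ of the cell. For $a=1,2$, join groups by independent random edges with the densities below, and repeat the outcome in every cell. Both groups lie in the same cell unless otherwise stated.

| Groups | Edge density |
|---|---|
| $B_1$ and $B_2$ | $s^2$ |
| $A_a$ and $B_a$ | $3s/\gamma$ |
| $A_a$ and $B_{3-a}$ | $2\gamma s^3/(3\alpha)$ |
| $A_a$ in $z$ and each pool in $z-e_1$, $z-e_2$ | $s^2/\sqrt{2\alpha}$ |
| $O_a$ and $B_a$ | $\kappa s/\gamma$ |
| $O_a$ and $W$ | $s^3\sqrt{V/q}/M$ |
| $Z$ and each of $A_a,B_a$ | $3\nu s^6/(\gamma\zeta_*)$ |

By Chernoff's bound, a union bound over subsets and the counting lemma (Ref. [22], Chapter 10), we can fix an outcome with two properties. All degrees equal their means up to $o(k)$. The numbers of edges, and of triangles and two-edge paths, with vertices in prescribed subsets equal their means up to $o(k^2)$ and $o(k^3)$ respectively, uniformly over the subsets.

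Raise the degrees in the pools, the broker groups and $Z$ to $k$. Members of $W$ have degree between $2$ and $k/2$.

For $k/2<b/c<k$, Lemma 1 and Eq. (1) leave exactly three coalitional moves. In time units of $1/p$, their rates are as follows, up to factors $1+o(1)$.

* CC→DD occurs on each edge between individuals of degree $k$, at rate $\gamma/k$.
* DDD→CCC occurs on each triangle of such individuals, at rate $\alpha/k^2$.
* DDD→CCC occurs on each path $W$–$O_a$–$W$, at rate $2q/k^2$.

Individuals also defect alone at rate $(1-p)/p$. Define $\chi$ and $\theta$ by
$$
\chi=4s^5/M,\qquad (1-p)/p=\chi\theta s^6 .
$$
We let $p_1,p_2,p_3,p_4$ correspond to $\theta=4,\ 7/4,\ 5/4,\ \nu$.

### 2. Mean-field equations

Let $s^5kv_a$ be the number of cooperators in $B_a$. Let $u_a$ and $o_a$ be the *defecting* fractions of $A_a$ and $O_a$. Let $w$ and $\zeta$ be the cooperating fractions of $W$ and $Z$. A bar denotes the average over $a$, and $J=\bar u_{z+e_1}+\bar u_{z+e_2}$.

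Measure time in units of $1/(ps^6)$. Counting the three moves gives $s^6\dot\zeta=f(\zeta)+O(s^6)$ for $\theta\le1/d$, and
$$
\begin{aligned}
\dot v_a&=I_a-[\lambda_a+\kappa(1-o_a)+3(1-u_a)]\,v_a,\\
\dot u_a&=(\lambda'_a+3v_a)(1-u_a)-\mu_au_a,\\
\dot o_a&=(\lambda''+\kappa v_a)(1-o_a)-V(1-w)^2o_a,\\
\dot w&=\chi\,[V(1-w)^2\bar o-\theta w].
\end{aligned}\tag{B1}
$$
With $D_z=(1-s^5v_1)(1-s^5v_2)$ evaluated in cell $z$, the coefficients are
$$
\begin{aligned}
I_a&=D_z(4\bar u+J)+O(s),&
\mu_a&=2D_z+\tfrac12D_{z-e_1}+\tfrac12D_{z-e_2}+O(s^6),\\
\lambda''&=\chi\theta,&
\lambda_a,\lambda'_a&=\chi\theta+\frac{3\nu\zeta}{2\zeta_*}+O\big(s(1+\max v)\big).
\end{aligned}
$$
The error terms in these coefficients are nonnegative. Those in $I_a$ and $\mu_a$ come from triangles that meet $Z$, each of which has two edges of density $O(s^6)$. Those in $\lambda_a$ and $\lambda'_a$ come from edges of density $O(s^2)$, and the maximum is over the pools involved.

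Let $\theta\le1/d$. Every entire solution has $\zeta=\zeta_*+O(s^6)$. Hence $\dot v_a\le7-\nu v_a$, and so $v_a\le7/\nu$ in all cells. For small $s$, the coefficients therefore lie between those of the following two systems.

| System | $I$ | $\lambda$ | $\lambda'$ | $\lambda''$ | $\mu$ |
|---|---|---|---|---|---|
| lower | $(1-\nu)(4\bar u+J)$ | $2\nu$ | $\nu$ | $0$ | $3+\nu$ |
| upper | $4\bar u+J+\nu$ | $\nu$ | $2\nu$ | $\nu$ | $3-\nu$ |

The same bounds hold for solutions started with $\zeta=\zeta_*$ and $v_a\le7/\nu$. We now fix $s$.

For constant $J\in[0,2]$, both systems are monotone on the invariant box $0\le v_a\le7/\nu$, $0\le u_a,o_a,w\le1$. The lower system bounds the true solution from below if we insert a lower bound for $J$ and an upper bound for $\theta$. The upper system bounds it from above with the opposite choices. It suffices to use comparison solutions that do not depend on $a$.

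### 3. The switch

The curves $\Gamma_-$ and $\Gamma_+$ of the lower and upper systems are given by
$$
u=\frac{\lambda'+3v}{\lambda'+3v+\mu},\qquad
\frac1{\theta w}=\frac1{\lambda''+\kappa v}+\frac1{V(1-w)^2},\qquad
o=\frac{\theta w}{V(1-w)^2},
$$
with $w=0$ if $\lambda''+\kappa v=0$. All three coordinates increase strictly with $v$, and none depends on $J$.

If $v\ge d$ and $\theta\le4$, then $w\ge1-d$. Otherwise the right side of the middle equation would be below $1/4$ and the left side above it. On $\Gamma_-$ we have $u\ge1-2d$ for $v\ge1/d$, and $(1-6\nu)u\ge2\nu v$ for $v\le2/d$. On $\Gamma_+$ we have $u\le v+\nu$.

Substitution into the first line of Eq. (B1) gives
$$
G_-=(1-6\nu)u+\nu+(1-\nu)J-2\nu v-\theta w,\qquad
G_+\le u+J+4\nu-\theta w .
$$
Since $d\le1/100$, these bounds give the following signs.

| Row | $\theta$ | $J$ | Range of $v$ | Sign |
|---|---|---|---|---|
| 1 | $7/4$ | $1-2d$ | $[1/d,\,2/d]$ | $G_->0$ |
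| 2 | $7/4$ | $2-4d$ | $[0,\,2/d]$ | $G_->0$ |
| 3 | $\nu$ | $0$ | $[0,\,2/d]$ | $G_->0$ |
| 4 | $5/4$ | $1+3d$ | $[d,\,2d]$ | $G_+<0$ |
| 5 | $5/4$ | $6d$ | $[d,\,7/\nu]$ | $G_+<0$ |
| 6 | $4$ | $2$ | $[d,\,7/\nu]$ | $G_+<0$ |

Take $\Theta=[5/4,7/4]$. Using $\Gamma_-$ with $\theta=7/4$, let
$$
H=\{y\ge\Gamma_-(1/d)\},\qquad H'=\{y\ge\Gamma_-(2/d)\}.
$$
The inequalities apply to both values of $a$, and $\zeta$ is unconstrained. A cell in $H$ has $\bar u\ge1-2d$ and $w\ge1-d$.

If $z$ and one of its two input cells lie in $H$, row 1 and Lemma 2 bring $z$ into $H'$ after a fixed time. If both input cells lie in $H$, row 2 does so from any state in the box. This proves (M2).

For (M1), start all cells at $\Gamma_-(2/d)$ with $\zeta=\zeta_*$. As long as this solution is in $H$, row 1 keeps it in $H'$. By continuity it never leaves $H'$, and a limit of its time shifts is the required entire solution.

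Rows 4 and 5 show in the same way that
$$
H=\{y\le\Gamma_+(2d)\},\qquad H'=\{y\le\Gamma_+(d)\}
$$
form a majority pair, where $\Gamma_+$ has $\theta=5/4$. A cell in this $H$ has $\bar u\le3d$.

Row 3 shows that every entire solution with $\theta\in[0,\nu]$ has $w\ge1-d$. Row 6 shows that every entire solution with $\theta\in[4,1/d]$ has $\bar u\le3d$.

### 4. Cooperation levels

By Proposition 1, we have $\bar x\ge(1-d)^2-o(1)>1-\delta$ in one stationary state for each $\theta\in[5/4,7/4]$, and in all stationary states for $0<\theta\le\nu$.

Likewise, $\sup_z\mathrm E\bar u_z\le3d+o(1)$ in one stationary state for each $\theta\in[5/4,7/4]$, and in all of them for $\theta\in[4,1/d]$. It remains to turn this into a bound on $w$.

In a stationary state the mean drifts of $w$, $o_a$ and $v_a$ vanish. The bound $I_a\le4\bar u+J+\nu$ holds in every configuration. Equation (B1) therefore gives
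$$
\theta\,\mathrm Ew\le\chi\theta+\mathrm E\bar I+o(1)\le\chi\theta+6\sup_z\mathrm E\bar u_z+\nu+o(1).
$$
The error is uniform over all $\theta$, because individual updates enter the drift exactly.

In the states just described this yields $\mathrm Ew\le15d$. For $\theta\ge1/d$, the trivial bound $\bar u\le1$ yields the same conclusion in every stationary state. Hence $\bar x\le16d<\delta$ in all these cases. At $p=0$ everyone defects. Fixing a sufficiently large $k$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

### 1. The network

Let $\rho=1/24$. We choose constants $K_1,\dots,K_5$ in this order, each large compared with its predecessors, and then let $k\to\infty$.

Besides its bystanders, a cell contains two pools $P^\pm$ of size $k$ and a *reserve* of size $K_5k$. For each sign it also contains $\rho k$ *stars*, each consisting of a hub and six spokes. In a star of sign $\pm$ in cell $z$, spokes 1–4 *target* $P^\mp_z$, spoke 5 targets $P^\mp_{z-e_1}$ and spoke 6 targets $P^\mp_{z-e_2}$.

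Put $r=(\ln k)^{-2}$. Sample the following sets uniformly and independently.

* $K_2k/r$ sets contain one member of each pool of the cell.
* For each sign, $K_1\rho k/r$ sets contain a hub of that sign and a member of the pool of the same sign and cell.
* For each sign and each $i$, $K_3\rho k/r$ sets contain an $i$th spoke and two members of its target.
* For each sign and each $i$, $K_4\rho k/r$ sets contain a hub and its own $i$th spoke.

Complete each set to size $m$ with random members of the cell's reserve and make it a clique. Repeat the outcome in every cell.

With probability $1-o(1)$, three properties hold. First, all degrees are $O(1/r)$. Second, in every configuration, the fraction of all-D cliques in each family equals its mean up to $O(\sqrt r)$. This follows from Hoeffding's inequality and a union bound over the $2^{O(k)}$ configurations of the cells involved.

Third, there are only $(\ln k)^{O(1)}$ unsampled $m$-cliques per cell. To see this, count each star as a single point. An unsampled clique must then meet a cycle formed by two or three sampled ones. The expected number of such cycles per cell is $(\ln k)^{O(1)}$, and the degree bound gives the claim.

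Fix such an outcome and raise the degrees of all non-bystanders to $k$. Take
$$
\frac k{m-1}<\frac bc<\frac k{m-2}.
$$
By Lemma 1, the only coalitional move turns an all-D $m$-clique of non-bystanders into an all-C one.

In time units of $1/(1-p)$, individuals defect at rate one and each clique is activated at rate $pm/[(1-p)\binom k{m-1}]$. Take the interval of $p$ for which this rate lies between $r$ and $(1+1/k)r$.

Describe a cell by the defecting fractions $v^\pm$ of its pools, the defecting fraction $\zeta$ of its reserve, and the fractions of stars of each sign in each of the $2^7$ states. The assumptions of Appendix A hold, with $\Theta$ a single point.

### 2. Eliminating the fast variables

In the analysis of the mean-field equations, $o(1)$ denotes a quantity made arbitrarily small by the choice of $K_3,K_4,K_5$. Consider an entire solution. Since $\dot\zeta\ge1-\zeta-C/K_5$, with $C$ independent of $K_5$, we may replace $\zeta$ by one in all other equations at a cost of $o(1)$.

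*Spokes rarely defect.* Fix a pool with defecting fraction $v$. Let $g$ be $\rho$ times the sum of the defecting fractions of the six spoke classes that target it. Put $\Phi=K_3\zeta^{m-3}v^2g$, $A=1+K_2+\rho K_1$ and $a=1/(8A)$. Then
$$
\dot g\le\tfrac14-\Phi,\qquad \dot v\ge1-Av-2\Phi .
$$
Thus $X=v-2g$ satisfies $X\ge-\frac12$ and $\dot X\ge\frac12-Av$.

On any interval of length 3 we have $\int\Phi\le1$. The times at which both $v>2a$ and $g>a/2$ therefore have measure $O(1/K_3)$. At all other times, $X\le a$ implies $v\le2a$, and hence $\dot X\ge\frac14$. So $X$ reaches $a$ in every such interval, and afterwards falls below $a$ by at most $o(1)$. It follows that $v\ge a/2$ at all times. The inequality for $\dot g$ then gives $g=O(1/K_3)$.

*Fluxes through a star.* Fix a sign and a cell. Let $h$ and $g_i$ be the defecting fractions of hubs and of $i$th spokes. Let $f_i$ be the fraction of stars in which both the hub and spoke $i$ defect, and $f_{ij}$ the fraction in which spoke $j$ defects as well. Write $v$ for the hub's pool and $\tilde v_i$ for the target of spoke $i$. Up to $o(1)$,
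$$
\begin{aligned}
\dot h&=1-h-K_1vh-K_4\textstyle\sum_if_i,\\
\dot g_i&=1-g_i-K_4f_i-K_3\tilde v_i^2g_i,\\
\dot f_i&=h+g_i-(2+K_1v+K_3\tilde v_i^2+K_4)f_i-K_4\textstyle\sum_{j\ne i}f_{ij},\\
\dot f_{ij}&\le2g_i+g_j-K_4f_{ij}.
\end{aligned}
$$
Integrate over an interval of bounded length, using $f_{ij}\le f_i\le g_i=o(1)$. The last line gives $K_4\int f_{ij}=o(1)$, and the second gives $\int f_i=O(1/K_4)$. The third then gives $K_4\int f_i=\int h+o(1)$. Returning to the second line, we obtain $K_3\int\tilde v_i^2g_i=\int(1-h)+o(1)$.

Put $J^\pm=h^\pm_{z+e_1}+h^\pm_{z+e_2}$. We conclude that, with integrated error $o(1)$ on bounded intervals,
$$
\begin{aligned}
\dot h^\pm&=1-7h^\pm-K_1v^\pm h^\pm,\\
\dot v^\pm&=\tfrac12-v^\pm-K_2v^+v^--\rho K_1v^\pm h^\pm+2\rho\,(4h^\mp+J^\mp).
\end{aligned}\tag{C1}
$$
In particular, $h^\pm\le\frac17+o(1)$. All these estimates also hold for $t\ge0$ if the solution starts with $\zeta=1$, no defecting spokes, $v^\pm\ge a$ and $h^\pm\le\frac17$.

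### 3. The switch

System (C1) leaves $[0,1]^4$ invariant and is monotone in the coordinates $(v^+,h^-,-v^-,-h^+)$. We write $\succeq$ for this order. The system is also increasing in $J^-$ and decreasing in $J^+$.

For constant inputs, its curve $\Gamma(v)$ has $v^+=v$ and $h^\pm=1/(7+K_1v^\pm)$, where $v^-$ is the unique positive root of
$$
(1+K_2v)\,v^-+\frac{\rho K_1v^-}{7+K_1v^-}=\tfrac12+2\rho\,(4h^++J^+).
$$
This root decreases strictly with $v$, increases with $J^+$, and lies in $[4a,\,1/(1+K_2v)]$. Subtracting the two pool equations on the curve gives
$$
G(v)=v^--v+\rho\,[\,h^--h^++2(J^--J^+)\,].
$$

Put $v_1=\rho/20$, $v_2=\rho/10$ and $d=10^{-3}$. Choose $K_1$ and then $K_2$ so that $a\le v_2$ and, on the curve for $v\ge v_1$,
$$
h^+\le d,\qquad h^-\ge\tfrac17-d,\qquad v^-\le v_1/2 .
$$
Let $\Gamma$ be the curve for $J^+=\frac17+2d$, and set
$$
H=\{y\succeq\Gamma(v_1)\},\qquad H'=\{y\succeq\Gamma(v_2)\}.
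$$

If $z$ and one input cell lie in $H$, we compare with $J^+=\frac17+2d$ and $J^-=\frac17-d$. On $[v_1,v_2]$ this gives
$$
G\ge\rho\big(\tfrac17-\tfrac1{10}-8d\big)>0.
$$
If both input cells lie in $H$, we compare with $J^+=2d$ and $J^-=\frac27-2d$. The corresponding curve is $\succeq\Gamma$, and on $[0,v_2]$ we have
$$
G\ge\rho\big(\tfrac37-\tfrac1{10}-8d\big)>0.
$$

In both cases, Lemma 2 shows that the exact solution of Eq. (C1), driven by the actual inputs, exceeds $\Gamma(v_2)$ by a fixed margin after a time $T$. The margin and $T$ depend only on $K_1$ and $K_2$. By Gronwall's inequality we can choose $K_3,K_4,K_5$ so that the error on intervals of length $T$ is smaller than this margin. This proves (M2).

For (M1), start every cell at $\Gamma(v_2)$, with $\zeta=1$ and no defecting spokes. As long as this solution is in $H$ and $t\le T$, Lemma 2 and Gronwall's inequality keep it within $o(1)$ of $H'$. It therefore stays in $H$ up to time $T$. From then on, the argument for (M2) and continuity keep it in $H'$. A limit of time shifts gives (M1).

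Proposition 1(b) now supplies, for large $k$, a translation-invariant stationary state with $\mathrm E(v^+-v^-)>0$. The mean-field equations are symmetric under exchange of the signs, so there is another with $\mathrm E(v^+-v^-)<0$. ∎
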